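# ALL STATIONARY POINTS ARE DEGENERATE, WITH HIGH PROBABILITY, FOR A CLASS OF RANDOM PROGRAMS WITH P-MATRIX COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many convergence theorems for programs with linear complementarity constraints assume that the limit point is nondegenerate. We study whether such a point typically exists. We start from a deterministic problem with a P-matrix of order \(m\) and a convex objective that is strongly convex in the upper-level variable. Gaussian noise is added to the linear terms, and each complementary pair is reflected at random. The expected number of nondegenerate stationary points is then exactly one. Suppose, in addition, that the data are well scaled and well conditioned, and that on the order of \(m\) upper-level directions act on the lower level. These directions must be unconstrained or, for a quadratic objective, confined to a box. We prove that, with probability \(1-\exp(-\Omega(m))\), every C-stationary point has \(\Omega(m)\) biactive pairs, and the KKT residual is \(\Omega(\sqrt m)\) at every nondegenerate feasible point.

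2020 Mathematics Subject Classification: 90C33, 90C30, 60D05.

Keywords and phrases: linear complementarity constraints, nondegeneracy, sign-invariant model, smoothing method.

## 1. Introduction

In a mathematical program with equilibrium constraints, a decision \(x\) is evaluated through the equilibrium \(y\) that it induces, see [11]. We consider the case of linear complementarity constraints (MPLCC):
\[
\min\ f(x,y)\quad\text{s.t.}\quad Ax\le b,\quad w=Nx+My+q,\quad 0\le y\perp w\ge0, \tag{1.1}
\]
where \(x\in\mathbb R^n\), \(y,w\in\mathbb R^m\), and \(M\) is a P-matrix. The pair \(i\) is *biactive* if \(y_i=w_i=0\). A feasible point is *nondegenerate* if it has no biactive pair.

Nondegeneracy of the limit point is assumed in the analysis of the penalty interior point method [11], the smoothing SQP method [5], and the sequential systems of linear equations (SSLE) method [10]. Zhang, Zhu and Fang [18] smooth the Fischer-Burmeister function only near the origin, so that their SSLE algorithm can stop at an exact stationary point. Their stopping rule and their convergence theorems again concern nondegenerate points.

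Scholtes and Stöhr [14] proved that the linear independence condition is generic. Nondegeneracy is not, because a biactive stationary point can survive all small perturbations, see also [8]. Recent methods such as [7, 12] are designed to handle these points. However, local stability does not tell us how often the assumption can be met. Problem (1.1) has \(2^m\) branches, and one nondegenerate stationary point on any of them would suffice. We know of no earlier bound on the probability that one exists.

In this paper, we obtain such a bound when the objective is convex, the linear terms are Gaussian, and the pairs are reflected at random. Under the scaling and conditioning assumptions H 2.1-H 2.3, and the assumption H 4.1 that the upper level has enough influence, the following hold with probability \(1-\exp(-\Omega(m))\):

- Every C-stationary point, and hence every local minimizer, has \(\Omega(m)\) biactive pairs.
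- This remains true after any change of the linear terms by a small fixed fraction of their typical norm.
- For all sufficiently small \(\mu\), every KKT point of the smoothed problem with \(y_iw_i=\mu\) is at distance \(\Omega(\sqrt{\mu m})\) from the feasible set.

On these instances, no run of any algorithm has a nondegenerate stationary accumulation point.

Random reflections come from the average-case analysis of pivoting methods [1, 16]. Section 3 adapts the counting argument of those papers and shows that the expected number of nondegenerate stationary points is exactly one. A first moment bound therefore gives no information. A similar obstacle arises for the binary perceptron [9, 15], and we use the familiar device of restricting the first moment to a typical event. The observation specific to (1.1) is that a nondegenerate stationary point almost always forces an atypical correlation between the reflections and the cost vector of \(y\).

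## 2. Preliminaries and Random Model

Norms are Euclidean or spectral, and \(\|\cdot\|_F\) is the Frobenius norm. We write
\[
X=\{x: Ax\le b\},\qquad \mathcal N_X(x)=\{A^T\lambda:\lambda\ge0,\ \lambda^T(Ax-b)=0\},
\]
\[
\mathcal D=\{\operatorname{diag}(D_1,\dots,D_m):0\le D_i\le1\},\qquad G_D=I-D+DM.
\]
We fix deterministic data \(g,A,b,N,M,\bar q\) and a number \(\kappa\ge1\). The following assumptions are in force throughout.

**H 2.1.** The function \(g(x,y)-\|x\|^2/(2\kappa)\) is convex, and \(\nabla g\) is \(\kappa\)-Lipschitz.

**H 2.2.** \(\|M\|\le\kappa\), \(\|N\|\le\kappa\), and \(\|G_D^{-1}\|\le\kappa\) for all \(D\in\mathcal D\).

**H 2.3.** \(b\ge0\), \(n\le\kappa m\), and \(\|\nabla g(0)\|+\|\bar q\|\le\kappa\sqrt m\).

All matrices \(G_D\) are nonsingular exactly when \(M\) is a P-matrix, and \(\max_D\|G_D^{-1}\|\) is the error bound constant of Chen and Xiang [4]. The letter \(C\) denotes positive constants that depend only on \(\kappa\) and may change from line to line.

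**Model A.**

**Step 1** (Noise): Draw a standard Gaussian vector \(\theta=(u,v,r)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m\). Set
\[
f(x,y)=g(x,y)+u^Tx+v^Ty,\qquad q=\bar q+r.
\]

**Step 2** (Reflection): Independently, draw \(s\) uniformly from \(\{-1,1\}^m\), and put \(S=\operatorname{diag}(s)\).

**Step 3** (Instance): Form the problem
\[
\min\ f(x,y)\quad\text{s.t.}\quad x\in X,\quad w=Nx+My+q,\quad 0\le Sy\perp Sw\ge0. \tag{2.1}
\]

**Remark.** (i) In the variables \((x,Sy,Sw)\), problem (2.1) has the form (1.1), with the P-matrix \(SMS\). Stationarity for (2.1) is understood in these variables.

(ii) Noise of standard deviation \(\tau\in(0,1)\) is covered by dividing all variables by \(\tau\) and the objective by \(\tau^2\), and replacing \(\kappa\) by \(\kappa/\tau\).

Following [13], a feasible point of (1.1) is *weakly stationary* if there are \(\alpha,\beta\in\mathbb R^m\) and \(\zeta\in\mathcal N_X(x)\) with
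\[
\nabla_xf-N^T\beta+\zeta=0,\qquad \nabla_yf-M^T\beta-\alpha=0,\qquad \alpha_iy_i=\beta_iw_i=0\quad\forall i. \tag{2.2}
\]
It is *C-stationary* if also \(\alpha_i\beta_i\ge0\) on biactive pairs, and *strongly stationary* if \(\alpha_i,\beta_i\ge0\) there. At a nondegenerate point, these notions all coincide with the one used in [18]. Since the constraint functions are affine, every local minimizer is C-stationary [17].

A tuple \(Z=(x,y,w,p,\zeta)\), with \(p\in\mathbb R^m\), is *admissible* if \(x\in X\) and \(\zeta\in\mathcal N_X(x)\). For \(D\in\mathcal D\), its residual is
\[
\begin{aligned}
R(Z;D,\theta)={}&\|\nabla_xf+N^TDp+\zeta\|+\|\nabla_yf+G_D^Tp\|\\
&+\|w-Nx-My-q\|+\|(I-D)y+Dw\|.
\end{aligned} \tag{2.3}
\]

**Proposition 2.1.** A feasible point of (2.1) is C-stationary if and only if it extends to an admissible tuple with \(R(Z;D,\theta)=0\) for some \(D\in\mathcal D\). In that case, \(D_i=1\) if \(y_i\ne0\), and \(D_i=0\) if \(w_i\ne0\).

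**Proof.** Reflecting \(y,w,p\) together with the data leaves (2.3) unchanged, so we may take \(S=I\). If \(R=0\), the last term of (2.3) gives the stated values of \(D_i\). Then \(\alpha=-(I-D)p\) and \(\beta=-Dp\) satisfy (2.2), with \(\alpha_i\beta_i\ge0\).

Conversely, put \(p=-(\alpha+\beta)\), and let \(D_i=\beta_i/(\alpha_i+\beta_i)\) when \(p_i\neq0\). When \(p_i=0\), let \(D_i=1\) if \(y_i\ne0\), and \(D_i=0\) otherwise. Then \(R=0\). ∎

The equation \(R=0\) does not involve \(s\). It is the KKT system of the convex problem
\[
\min\ f(x,y)\quad\text{s.t.}\quad x\in X,\quad G_Dy+D(Nx+q)=0. \tag{2.4}
\]
The next three lemmas describe its solution.

**Lemma 2.1.** For every \(D\) and \(\theta\), there is a unique admissible tuple \(Z(D,\theta)\) with zero residual. Every admissible \(Z\) satisfies
\[
\|Z-Z(D,\theta)\|\le C\,R(Z;D,\theta). \tag{2.5}
\]
Moreover,
\[
\|Z(D,\theta)\|\le C(\sqrt m+\|\theta\|),\qquad \|Z(D,\theta)-Z(D,\theta')\|\le C\|\theta-\theta'\|, \tag{2.6}
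\]
\[
\|Z(D,\theta)-Z(D',\theta)\|\le C\|D-D'\|(\sqrt m+\|\theta\|). \tag{2.7}
\]

**Proof.** In (2.4), \(y\) is an affine function of \(x\), and the resulting objective is strongly convex. Hence a tuple \(Z^*\) with zero residual exists.

Let \(Z\) be admissible with residual \(R\), and put \(\tilde y=-G_D^{-1}D(Nx+q)\). The last two terms of (2.3) give \(\|y-\tilde y\|\le CR\). Thus the first two terms, evaluated at \((x,\tilde y,p,\zeta)\), are at most \(CR\). The vector \(h=(x-x^*,\tilde y-y^*)\) satisfies \(DNh_x+G_Dh_y=0\), so \(\|h\|\le C\|h_x\|\).

Subtract the stationarity equations of \(Z^*\) and multiply by \(h\). The terms in \(p-p^*\) vanish, and \((\zeta-\zeta^*)^Th_x\ge0\). By H 2.1,
\[
\|h_x\|^2/\kappa\le CR\|h\|\le CR\|h_x\|.
\]
So \(\|x-x^*\|\le CR\). The bounds for \(y,w,p,\zeta\) follow in this order from (2.3). This proves (2.5) and uniqueness.

Finally, apply (2.5) to the zero tuple, which is admissible because \(b\ge0\), then to \(Z(D,\theta')\), and then to \(Z(D',\theta)\). ∎

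For the solution \(Z(D,\theta)\), put
\[
\xi=x+\zeta,\qquad t=y-w,\qquad\text{so that}\qquad y=Dt,\quad w=-(I-D)t.
\]

**Lemma 2.2.** For fixed \(D\), the map \(\theta\mapsto(\xi,t,p)\) is a bijection of \(\mathbb R^{n+2m}\). Both this map and its inverse \(\Psi\) are \(C\)-Lipschitz. In particular, \(t\) has no zero component for almost every \(\theta\).

**Proof.** Given any \((\xi,t,p)\), let \(x\) be the projection of \(\xi\) onto \(X\), and put \(\zeta=\xi-x\), \(y=Dt\), \(w=-(I-D)t\). This tuple is admissible. It has zero residual exactly when
\[
u=-\nabla_xg-N^TDp-\zeta,\qquad v=-\nabla_yg-G_D^Tp,\qquad r=w-Nx-My-\bar q. \tag{2.8}
\]
These formulas define the Lipschitz inverse \(\Psi\), and the forward map is Lipschitz by (2.6). The image under \(\Psi\) of the hyperplane \(t_i=0\) is a null set. ∎

**Lemma 2.3.** Fix \(D\). Let \(\theta'\) be obtained from \(\theta\) by adding \(\tau>0\) to the \(k\)-th component of \((u,v)\). Let \(z=(x,y)\), \(\zeta\) and \(z',\zeta'\) be the corresponding solutions. Then \(z_k\ge z_k'\). Furthermore, if \(d\) is a unit vector orthogonal to \(\zeta\) and \(\zeta'\), and \(h=(d,-G_D^{-1}DNd)\), then
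\[
z_k-z'_k\ge \tau h_k^2/C. \tag{2.9}
\]

**Proof.** Put \(\Delta=\nabla g(z)-\nabla g(z')\). Multiplying the difference of the two stationarity systems by \(z-z'\) gives
\[
\tau(z_k-z'_k)\ge\Delta^T(z-z')\ge\|\Delta\|^2/\kappa.
\]
The second inequality holds for every convex function with a \(\kappa\)-Lipschitz gradient. Multiplying the same difference by \(h\) gives \(\Delta^Th=\tau h_k\). Since \(\|h\|\le C\), (2.9) follows. ∎

Finally, with the convention \(\operatorname{sign}0=1\), define the sign vector \(\sigma(D,\theta)\) by
\[
\sigma_i=\operatorname{sign}y_i\ \ \text{if }D_i>0,\qquad \sigma_i=\operatorname{sign}w_i\ \ \text{if }D_i=0, \tag{2.10}
\]
where \(y,w\) are taken from \(Z(D,\theta)\).

## 3. Expected Number of Stationary Points

In this section, the size of \(\kappa\) is irrelevant, and \(\theta\) may have any absolutely continuous law.

**Theorem 3.1.** Under H 2.1-H 2.3, the expected number of nondegenerate stationary points of (2.1) is exactly one.

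**Proof.** By Proposition 2.1, a nondegenerate stationary point determines a matrix \(D\) with entries in \(\{0,1\}\), and it is the primal part of \(Z(D,\theta)\). By Lemma 2.2, almost surely none of these \(2^m\) candidates has a biactive pair. The candidate for \(D\) is then feasible exactly when \(s=\sigma(D,\theta)\), which has probability \(2^{-m}\). ∎

If the two members of each pair are reflected independently, the degenerate points can be counted too.

**Theorem 3.2.** Suppose that H 2.1-H 2.3 hold, \(X=\mathbb R^n\), and \(N\) has full row rank. Replace the last constraint of (2.1) by \(0\le Sy\perp S'w\ge0\), where \(S'\) is an independent copy of \(S\). Then the expected numbers of weakly, C- and strongly stationary points with exactly \(k\) biactive pairs are
\[
\binom mk,\qquad \binom mk2^{-k},\qquad \binom mk4^{-k}.
\]
The expected totals are \(2^m\), \((3/2)^m\) and \((5/4)^m\).

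**Proof.** Partition the indices into \(Y,W,K\) with \(|K|=k\). The equations \(w=Nx+My+q\), \(y_{W\cup K}=0\), \(w_{Y\cup K}=0\) are linearly independent. On their solution set, \(f\) has a unique minimizer, with unique multipliers as in (2.2).

As in (2.8), \(\theta\) is a Lipschitz function of
\[
(x,y_Y,w_W,\alpha_{W\cup K},\beta_{Y\cup K})\in\mathbb R^{n+2m}.
\]
Hence these coordinates are almost surely nonzero, and the minimizer is feasible with probability \(2^{-(m-k)}\). For \(i\in K\), the reflected multipliers \(s_i\alpha_i\) and \(s_i'\beta_i\) have independent uniform signs. They agree with probability \(1/2\) and are both positive with probability \(1/4\). There are \(\binom mk2^{m-k}\) partitions. ∎

## 4. Degeneracy of All Stationary Points

We return to Model A. If \(N=0\), the solution is almost surely nondegenerate, so one more assumption is needed.

**H 4.1.** \(\|N\Pi\|_F^2\ge m/\kappa\), where one of the following holds:

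(a) \(\Pi\) is the orthogonal projector onto \(\ker A\);

(b) \(\Pi=I\), the function \(g\) is quadratic, and \(X\) is a box whose sides have length at least \(1/\kappa\).

We call \(D\in\mathcal D\) *responsive* if \(\|DN\Pi\|_F^2\ge m/(4\kappa)\).

We use Gaussian concentration [2, Theorem 5.6]: if \(U\) is an \(L\)-Lipschitz function of a standard Gaussian vector, then
\[
\Pr(U-\mathbb EU\ge\tau)\le\exp(-\tau^2/(2L^2))\qquad(\tau\ge0).
\]
In particular, with \(\rho=\sqrt{\kappa+2}+2\) and \(\mathcal B=\{\theta:\|\theta\|\le\rho\sqrt m\}\),
\[
\Pr(\theta\notin\mathcal B)\le\exp(-2m). \tag{4.1}
\]

**Lemma 4.1.** For each \(\gamma\in(0,1)\), there is \(\eta(\gamma)\in(0,1]\), depending only on \(\gamma\) and \(\kappa\), such that for every \(D\in\mathcal D\),
\[
\Pr\big(\theta\in\mathcal B,\ \#\{i:|t_i|\le\eta(\gamma)\}\ge\gamma m\big)\le\exp(-2m).
\]

**Proof.** Fix a set \(J\) of \(\lceil\gamma m\rceil\) indices and \(\eta\le1\). If \(\theta\in\mathcal B\), then \(\|(\xi,t,p)\|\le C\sqrt m\) by (2.6). Comparison with the Gaussian integral shows that a ball of radius \(L\) in \(\mathbb R^k\) has volume at most \((2\pi)^{k/2}\exp(L^2/2)\). Since \(n\le\kappa m\), the set
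\[
\{(\xi,t,p):\|(\xi,t,p)\|\le C\sqrt m,\ |t_i|\le\eta\ \ \forall i\in J\}
\]
has volume at most \(\exp(Cm)\eta^{\gamma m}\).

The map \(\Psi\) multiplies volumes by at most \(C^{n+2m}\), and the Gaussian density is at most one. Summing over at most \(2^m\) sets \(J\), we bound the probability by \(\exp(Cm)\eta^{\gamma m}\). It remains to take \(\eta\) small. ∎

Let \(\psi\) be the projection of \(\mathbb R\) onto \([-1,1]\). For \(0<\eta\le1\), define
\[
U_\eta(\theta)=\sum_{i:D_i>0}v_i\,\psi(t_i/\eta).
\]

**Lemma 4.2.** Suppose that H 4.1 holds. There is \(a>0\), depending only on \(\kappa\), such that \(\mathbb EU_\eta\le-am\) for every responsive \(D\) and every \(\eta\in(0,1]\).

**Proof.** *Case (a).* Let \(\ell_i\) be the norm of the \(i\)-th row of \(G_D^{-1}DN\Pi\). Then \(\ell_i\le\kappa^2\), and \(\ell_i=0\) if \(D_i=0\). Also,
\[
\sum_i\ell_i^2\ge\|DN\Pi\|_F^2/(1+\kappa)^2\ge m/C.
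\]
Hence, for some \(a_1=a_1(\kappa)>0\), the set \(J=\{i:\ell_i^2\ge a_1\}\) has at least \(a_1m\) elements.

Fix \(i\) with \(D_i>0\), and condition on all coordinates of \(\theta\) except \(v_i\). By Lemma 2.3, \(y_i\) is nonincreasing in \(v_i\). So is \(\chi(v_i)=\psi(t_i/\eta)\), because \(t_i=y_i/D_i\). With \(\varphi\) the standard normal density, the conditional expectation of \(v_i\chi(v_i)\) is
\[
\int_0^\infty\tau\,[\chi(\tau)-\chi(-\tau)]\,\varphi(\tau)\,d\tau\le0. \tag{4.2}
\]

Let \(y_i^0\) be the value of \(y_i\) at \(v_i=0\). By (2.6), \(|y_i^0|\le|y_i|+C|v_i|\), and so \(\sum_i\mathbb E(y_i^0)^2\le Cm\). Choose \(L=L(\kappa)\) with
\[
\sum_i\Pr(|y_i^0|>L)\le a_1m/2.
\]
Every normal vector of \(X\) is orthogonal to \(\ker A\). Thus (2.9) shows that, for \(i\in J\), \(y_i\) decreases at rate at least \(a_1/C\).

If \(i\in J\) and \(|y_i^0|\le L\), then \(y_i\le-1\) for \(v_i\ge V\) and \(y_i\ge1\) for \(v_i\le-V\), where \(V=C(L+1)/a_1\). Since \(|t_i|\ge|y_i|\), the integral (4.2) is then at most \(-2\varphi(V)\). Summing over \(i\) gives \(\mathbb EU_\eta\le-a_1\varphi(V)m\).

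*Case (b).* The endpoints of the sides of the box divide the \(\xi\)-space into finitely many cells, and \(\Psi\) is affine over each of them. For almost every \(\theta\), \(\xi\) is interior to a cell. Let \(J(\theta)\) be the set of \(j\) for which \(x_j\) is strictly between its bounds, and put \(P_i=-\partial y_i/\partial v_i\). These depend only on the cell, and \(0\le P_i\le C\).

Apply (2.9) with small \(\tau\) and with \(d\) supported on \(J(\theta)\). As in case (a), this gives
\[
\sum_iP_i\ge\frac1C\sum_{j\in J(\theta)}\|(DN)_{\cdot j}\|^2. \tag{4.3}
\]

Consider \(\xi_j\) as a function of \(u_j\). For almost every value of the other coordinates, it is piecewise affine with slopes in \([-C,-1/C]\). Indeed, the slope is \(-1\) when \(j\notin J(\theta)\), because only \(\zeta_j\) changes. Otherwise \(\xi_j=x_j\), and (2.6) and (2.9) apply.

Let \(\xi_j^0\) be the value at \(u_j=0\). The \(j\)-th side of the box contains an interval of length \(1/\kappa\) inside \([-1,1]\). So, if \(|\xi_j^0|\le L\), the conditional probability of \(j\in J(\theta)\) is at least some \(c_L>0\) depending only on \(L\) and \(\kappa\). As before, \(\sum_j\Pr(|\xi_j^0|>L)\le Cm/L^2\). For a large \(L=L(\kappa)\), (4.3) yields
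\[
\sum_i\mathbb EP_i\ge\frac{c_L}{C}\Big(\frac m{4\kappa}-\frac{Cm}{L^2}\Big)\ge a_2m,\qquad a_2=a_2(\kappa)>0.
\]

If \(D_i>0\), then \(\partial t_i/\partial v_i=-P_i/D_i\le-P_i\). If \(D_i=0\), then \(P_i=0\). Gaussian integration by parts therefore gives
\[
\mathbb EU_\eta\le-\eta^{-1}\sum_i\mathbb E\big[P_i\,\mathbf 1\{|t_i|<\eta\}\big].
\]

Since \(g\) is quadratic, \(\omega_i=\partial\Psi/\partial t_i\) is a constant vector, and \(1/C\le\|\omega_i\|\le C\) by Lemma 2.2. Moving \(\theta\) along \(\omega_i\) changes only the coordinate \(t_i\) of \((\xi,t,p)\). Condition on the component of \(\theta\) orthogonal to \(\omega_i\). Then \(P_i\) is fixed, and \(t_i\) is Gaussian with standard deviation \(1/\|\omega_i\|\) and some mean \(\bar t_i\). By (2.6), \(\sum_i\mathbb E\bar t_i^{\,2}\le\mathbb E\|t\|^2\le Cm\).

If \(|\bar t_i|\le L'\), the conditional probability of \(|t_i|<\eta\) is at least \(c'_{L'}\eta\), where \(c'_{L'}>0\) depends only on \(L'\) and \(\kappa\). Hence
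\[
\mathbb EU_\eta\le-c'_{L'}\big(a_2m-Cm/L'^2\big),
\]
and a large \(L'=L'(\kappa)\) completes the proof. ∎

**Lemma 4.3.** Suppose that H 4.1 holds. There are \(c_1>0\) and \(m_0\), depending only on \(\kappa\), such that for \(m\ge m_0\) and every responsive \(D\),
\[
\Pr\big(\theta\in\mathcal B,\ \sigma(D,\theta)^Tv\ge-am/2\big)\le3\exp(-c_1m).
\]

**Proof.** Choose \(\gamma_1\in(0,1)\) with \(\rho\sqrt{\gamma_1}\le a/8\), and let \(\eta=\eta(\gamma_1)\). Let \(\hat v\) be the projection of \(v\) onto the ball of radius \(\rho\sqrt m\), and put
\[
\hat U=\sum_{i:D_i>0}\hat v_i\,\psi(t_i/\eta).
\]
By (2.6), \(\hat U\) is Lipschitz with constant \(C\sqrt m/\eta\). Gaussian concentration gives \(\mathbb E\|v-\hat v\|\le2\), so
\[
\mathbb E\hat U\le-am+2\sqrt m\le-7am/8
\]
for large \(m\). Consequently,
\[
\Pr(\hat U\ge-3am/4)\le\exp(-a^2\eta^2m/C).
\]

On \(\mathcal B\) we have \(\hat v=v\). If also fewer than \(\gamma_1m\) indices satisfy \(|t_i|\le\eta\), then the Cauchy-Schwarz inequality gives
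\[
\Big|\sum_{i:D_i>0}\sigma_iv_i-\hat U\Big|\le\sqrt{\gamma_1m}\,\|v\|\le am/8.
\]
By Lemma 4.1, the part of \(\mathcal B\) excluded here has probability at most \(\exp(-2m)\).

Finally, \(D_i=0\) forces \(y_i=0\) in (2.4). Thus \(x,y,w\) and \(\sigma\) do not depend on the corresponding \(v_i\). The sum \(\sum_{i:D_i=0}\sigma_iv_i\) is therefore a centered Gaussian with variance at most \(m\). It exceeds \(am/8\) with probability at most \(\exp(-a^2m/128)\).

On \(\mathcal B\), outside these three exceptional events, \(\sigma^Tv<-am/2\). ∎

We can now prove the main result.

**Theorem 4.1.** Suppose that H 2.1-H 2.3 and H 4.1 hold. There are \(c\in(0,1/2)\) and \(C\), depending only on \(\kappa\), such that the instance generated by Model A has the following property with probability at least \(1-C\exp(-cm)\). Whenever an admissible tuple \(Z\) and a matrix \(D\in\mathcal D\) satisfy
\[
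Sy\ge0,\qquad Sw\ge0,\qquad R(Z;D,\theta)\le c\sqrt m, \tag{4.4}
\]
there are at least \(cm\) indices \(i\) with \(c\le D_i\le1-c\).

**Proof.** By enlarging \(C\), we may assume \(m\ge m_0\). Let \(H\) be the binary entropy function with natural logarithms, so that \(\sum_{k\le\delta m}\binom mk\le\exp(H(\delta)m)\) for \(\delta\le1/2\).

*Choice of constants.* Put \(c_2=\min\{c_1,1/(8\kappa^6)\}\). By Lemma 2.1, there is \(C_0=C_0(\kappa)\) such that
\[
\|Z-Z(D',\theta)\|\le C_0\varepsilon\sqrt m \tag{4.5}
\]
whenever \(\theta\in\mathcal B\), \(Z\) is admissible, \(R(Z;D,\theta)\le\varepsilon\sqrt m\) and \(\|D-D'\|\le\varepsilon\). Choose positive numbers in the following order:

1. \(\gamma\le1/6\), with \(H(3\gamma)\le c_2/4\) and \(2\rho\sqrt{3\gamma}\le a/4\);
2. \(\eta=\eta(\gamma)\), from Lemma 4.1;
3. \(\varepsilon\), the reciprocal of an integer, with \(C_0^2\varepsilon^2\le\gamma\eta^2\);
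4. \(\delta\le\gamma\), with \(H(\delta)+\delta\log(1/\varepsilon)\le c_2/4\).

Let \(c\le\min\{\varepsilon,\delta\}\).

*A finite family of matrices.* Let \(\mathcal F\) consist of the matrices in \(\mathcal D\) whose diagonal entries are multiples of \(\varepsilon\), with at most \(\delta m\) of them outside \(\{0,1\}\). Replacing the fractional entries by zero maps \(\mathcal F\) to the \(2^m\) binary matrices. Each binary matrix has at most \(\exp(c_2m/4)\) preimages, so
\[
|\mathcal F|\le2^m\exp(c_2m/4)\le\exp(m).
\]
This replacement does not increase \(\|DN\Pi\|_F\), so it maps nonresponsive matrices to nonresponsive ones.

For a uniformly random binary \(D\), the quantity \(\|DN\Pi\|_F^2\) is a sum of \(m\) independent terms in \([0,\kappa^2]\), with mean at least \(m/(2\kappa)\). By Hoeffding's inequality [2, Theorem 2.8], it is below \(m/(4\kappa)\) with probability at most \(\exp(-m/(8\kappa^6))\). Therefore
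\[
\#\{D\in\mathcal F\text{ not responsive}\}\le2^m\exp(c_2m/4)\exp(-c_2m). \tag{4.6}
\]

*A typical event.* Let \(\mathcal E\) be the event that

- \(\theta\in\mathcal B\);
- \(s^Tv\ge-am/4\);
- for every \(D'\in\mathcal F\), fewer than \(\gamma m\) indices satisfy \(|t_i(D',\theta)|\le\eta\).

The variable \(s^Tv\) is a centered Gaussian with variance \(m\). By (4.1) and Lemma 4.1,
\[
\Pr(\mathcal E^c)\le\exp(-2m)+\exp(-a^2m/32)+\exp(-m). \tag{4.7}
\]

*Rounding a counterexample.* Suppose that \(\mathcal E\) occurs, and that \(Z,D\) satisfy (4.4) with fewer than \(cm\) entries \(D_i\) in \([c,1-c]\). Round the entries below \(c\) to \(0\), those above \(1-c\) to \(1\), and the others to the nearest multiple of \(\varepsilon\). This gives \(D'\in\mathcal F\) for which (4.5) holds.

Write \(y',w',t',\sigma'\) for the quantities belonging to \(Z(D',\theta)\). Consider an index with
\[
D_i'\in\{0,1\},\qquad |t_i'|>\eta,\qquad s_i\ne\sigma_i'.
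\]
If \(D_i'=1\), then \(s_iy_i'<-\eta\) while \(s_iy_i\ge0\). If \(D_i'=0\), then \(s_iw_i'<-\eta\) while \(s_iw_i\ge0\). By (4.5), there are at most \(C_0^2\varepsilon^2m/\eta^2\le\gamma m\) such indices.

At most \(\delta m\) entries of \(D'\) are fractional, and fewer than \(\gamma m\) indices have \(|t_i'|\le\eta\). Hence the Hamming distance satisfies \(d_H(s,\sigma')\le3\gamma m\). It follows that
\[
\sigma'^Tv\ge s^Tv-2\sqrt{3\gamma m}\,\|v\|\ge-am/2.
\]
Thus, for some \(D'\in\mathcal F\), the following event occurs:
\[
\mathcal A(D')=\big\{\theta\in\mathcal B,\ \ \sigma(D',\theta)^Tv\ge-am/2,\ \ d_H(s,\sigma(D',\theta))\le3\gamma m\big\}.
\]

*The union bound.* The first two conditions in \(\mathcal A(D')\) depend only on \(\theta\). Given \(\theta\), the third has probability at most \(2^{-m}\exp(c_2m/4)\). Use Lemma 4.3 for the responsive matrices and (4.6) for the others. This gives
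\[
\sum_{D'\in\mathcal F}\Pr(\mathcal A(D'))\le2^{-m}\exp(c_2m/4)\cdot2^m\exp(c_2m/4)\cdot4\exp(-c_2m)=4\exp(-c_2m/2).
\]
Together with (4.7), this proves the theorem after decreasing \(c\). ∎

**Remark.** (i) The number of controls must be of order \(m\) for this conclusion. Fix disjoint index sets \(Y,K\), and consider a feasible point at which \(y\) has support \(Y\) and the pairs in \(K\) are biactive. Eliminating \(y_Y\) places \(q_K\) in an affine subspace that is determined by \(q_Y\) and has dimension at most \(\operatorname{rank}N\). So, almost surely, no feasible point has more than \(\operatorname{rank}N\) biactive pairs.

(ii) If the law of the instance is already invariant under reflections, Step 2 changes nothing. For example, take \(n=m\), \(X=\mathbb R^m\) or \([-1,1]^m\), \(M=I\), \(\bar q=0\) and \(g=(\|x\|^2+\|y\|^2)/2\). Let \(N\) have independent centered Gaussian entries of variance \(1/m\). The assumptions hold with \(\kappa=3\), except with exponentially small probability, and the theorem applies conditionally on \(N\).

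## 5. Consequences for Smoothing Algorithms

In this section, the random instance is written in the form (1.1). Let \(y(x)\) be the solution of its complementarity problem, and put \(F(x)=f(x,y(x))\). The function \(F\) is continuous and coercive, so a minimizer exists, and hence a C-stationary point.

**Theorem 5.1.** Suppose that H 2.1-H 2.3 and H 4.1 hold. On the event of Theorem 4.1, the following statements are true:

(i) Every C-stationary point has at least \(cm\) biactive pairs. The same holds after \(\theta\) is replaced by any \(\theta'\) with \(\|\theta'-\theta\|\le c\sqrt m/2\).

(ii) At every nondegenerate feasible point,
\[
\operatorname{dist}\big(-\nabla F(x),\mathcal N_X(x)\big)>c\sqrt m.
\]

**Proof.** (i) By Proposition 2.1, a C-stationary point for \(\theta'\) gives \(Z,D\) with \(R(Z;D,\theta')=0\). Then
\[
R(Z;D,\theta)\le\sqrt3\,\|\theta-\theta'\|\le c\sqrt m.
\]
By Theorem 4.1, at least \(cm\) entries of \(D\) are fractional. Each of them belongs to a biactive pair.

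(ii) Let \(D\) be the binary matrix of the branch containing the point, and put \(p=-G_D^{-T}\nabla_yf\). Then \(\nabla F(x)=\nabla_xf+N^TDp\), so \(R=\|\nabla F(x)+\zeta\|\) for every \(\zeta\in\mathcal N_X(x)\). Since \(D\) has no fractional entry, \(R>c\sqrt m\). ∎

The method of [18] replaces complementarity by the equations \(\phi_e(y_i,w_i)=0\). Here \(\phi_e\) is the Fischer-Burmeister function [6] outside the disc of radius \(e\), and inside it
\[
\phi_e(y_i,w_i)=y_i+w_i-\frac{y_i^2+w_i^2}{2e}-\frac e2.
\]
Let \(E(z,e)=\{i:y_i^2+w_i^2<e^2\}\) for \(z=(x,y,w)\). The methods of [5, 10] use instead the constraints \(y_iw_i=\mu\), \(y_i,w_i>0\).

**Theorem 5.2.** Suppose that H 2.1-H 2.3 and H 4.1 hold. On the event of Theorem 4.1, the following statements are true:

(i) For every \(e\in(0,c]\), every KKT point \(z\) of the problem smoothed by \(\phi_e\) satisfies \(|E(z,e)|\ge cm\).

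(ii) For every \(\mu\in(0,c^2]\), every KKT point of the problem smoothed by \(y_iw_i=\mu\) is at distance at least \(c\sqrt{\mu m}\) from the feasible set of (1.1).

**Proof.** In both cases \(y,w\ge0\), and the gradient of the \(i\)-th smoothed constraint is a positive multiple of \((1-D_i,D_i)\) for some \(D_i\in[0,1]\). After rescaling the multipliers, the first three terms of (2.3) vanish.

(i) For \(i\notin E(z,e)\), we have \(D_i\in\{0,1\}\) and \((1-D_i)y_i+D_iw_i=0\). For \(i\in E(z,e)\), this quantity is at most \(e\). Hence \(R\le e\sqrt m\), and Theorem 4.1 applies. All fractional entries of \(D\) lie in \(E(z,e)\).

(ii) Here \(D_i=y_i/(y_i+w_i)\), and
\[
(1-D_i)y_i+D_iw_i=\frac{2\mu}{y_i+w_i}\le\sqrt\mu.
\]
So \(R\le c\sqrt m\), and at least \(cm\) indices satisfy \(c\le D_i\le1-c\). For each of them,
\[
\min(y_i,w_i)^2\ge c\,y_iw_i=c\mu.
\]
The squared distance to the feasible set is therefore at least \(c^2\mu m\). ∎

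Thus, on these instances, there is no stationary point with \(E(z,e)=\emptyset\), which is what the stopping rule of [18] is designed to certify. Part (ii) complements the local analysis of Bouza and Still [3], where the smoothing error is \(O(\sqrt\mu)\) under regularity conditions and improves to \(O(\mu)\) at nondegenerate solutions. In Model A, with high probability, no family of smoothed KKT points attains the better rate.

These results do not assert that the algorithms diverge. They show that, for this class of instances, a convergence proof has to allow limit points at which a constant fraction of the pairs is biactive. The constant \(c\) may be very small. Nonconvex objectives and models without reflection symmetry are not covered.
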